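\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{a4wide}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}{Corollary}[section]
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharpness of the Lyapunov Gain Bound for PDE-ODE\\ Production Networks with Signed Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study production networks of advection equations (PDE) and queues (ODE), closed by a linear outflow feedback with gain $\kappa$. The processors are arranged in stages, coupled by signed matrices of norm at most one. A Lyapunov function gives exponential decay for $|\kappa|<1$. We show that this bound cannot be improved, however large the gain margin of the model without queues is. For each $\kappa>1$ we construct a network with an arbitrarily large such margin, operated at a heavily loaded steady state, which for every choice of velocities has a solution with linearly growing queues. The same holds for the upwind scheme with a nonnegative queue update, on every mesh satisfying the CFL condition. In the continuous model with equal velocities, arbitrarily small $L^2$-disturbances produce unbounded queues. The main tool shows that such networks can reshape pulses with almost no loss of energy, even if their linear gain is almost zero.
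\end{abstract}

\section{Introduction}
Continuous production models describe each processing unit by a conservation law \cite{ADR} and connect the units through queues, see \cite{DGHP,GHK}. The feedback stabilization of the resulting PDE-ODE system was taken up by Baumg\"artner, G\"ottlich and Knapp \cite{BGK}. They return a multiple $\kappa$ of the outflow to the source and adapt the weighted $L^2$-Lyapunov functions known for hyperbolic systems \cite{BC} and their discretizations \cite{BH}. Their decay estimates hold under an inequality along the solution. For empty queues this inequality becomes a dissipativity condition on the inflow matrix $G$, which restricts the gain to $\kappa<1$.

Without queues, dissipativity is known to be more than one needs. Let $\rho_p(G)$ be the infimum of $\|\Delta G\Delta^{-1}\|_p$ over positive diagonal matrices $\Delta$, and let $\rho_0(G)$ be the largest spectral radius of $\Delta G$ over unitary diagonal matrices. Dissipativity means $\rho_2(G)<1$. By Silkowski's theorem \cite[p.~286]{HVL}, the linear system is exponentially stable for all velocities if and only if $\rho_0(G)<1$. One has $\rho_0\le\rho_2$, and the inequality can be strict for six or more equations \cite{CBA}. For nonlinear fluxes, the condition $\rho_\infty<1$ is sharp for $C^1$-stability \cite{CN}, and global sufficient conditions in $L^1$ and $L^\infty$ were obtained recently in \cite{BCH}. None of these results includes queues. A queue cuts off peaks and is inactive below capacity. One may therefore hope to raise the gain bound of \cite{BGK} for networks with a large linear stability margin, or at least to keep the queues bounded.

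In this article, we show that neither is possible in general. We keep the scalar feedback law and allow several parallel processors in each stage of the line, with coupling matrices of norm at most one. For every $\kappa>1$ and $\varepsilon>0$ we construct such a network with two properties, both valid for \emph{every} choice of velocities. Without queues, it is exponentially stable for all gains of modulus below $1/\varepsilon$. With queues, it has at gain $\kappa$ a solution whose queue load grows linearly in time (Theorem \ref{theo:main}). For $0<\kappa<1$ and equal velocities, we show in the same class that the Lyapunov decay rate cannot be improved either, and that queues may reappear forever (Corollary \ref{cor:rate}). The examples use couplings of both signs, a heavily loaded steady state and many processors. We make no such claims for the serial line itself or for nonnegative couplings.

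The classical unstable subcritical networks \cite{KS,RS} rely on several product classes competing for a machine. Here each processor has one queue and there is no scheduling. Converse small-gain theorems \cite{Sh} are closer in spirit, but they may choose the destabilizing operator freely, whereas we have to build it from queues. To this end we prove a conversion theorem for pulses (Theorem \ref{theo:conv}). Two of its ingredients are borrowed. Moving a Gram matrix along a segment with the help of a small catalyst is an idea of Belovs and Yolcu \cite{BY} from quantum query complexity. The linear gain is made small by the gap between two- and three-dimensional vectors in a Grothendieck-type form, cf.\ \cite{FR,VP}, a phenomenon related to the example with $\rho_0<\rho_2$ in \cite{CBA}.

Section \ref{sec:model} contains the model and its discretization. In Section \ref{sec:cont} we derive the Lyapunov bound, prove the conversion theorem and construct the examples. Section \ref{sec:num} carries the instability over to the numerical scheme.

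\section{Model Equations and Numerical Discretization}
\label{sec:model}
We use the flux formulation of \cite{BGK}. Processor $e\in\{1,\dots,m\}$ has length $l$, velocity $v_e>0$, capacity $\mu_e$ and a queue with load $q_e\geq0$. We fix a steady state $f_e\equiv z$, $q_e\equiv0$ with \emph{spare capacities} $c_e=\mu_e-z>0$. In terms of the deviations $\tilde f_e=f_e-z$, $a_e=g_{in,e}-z$ and $y_e=g_{out,e}-z$ of the flux and of the inflow and outflow of the queue, the model reads
\begin{subequations}\label{eq:model}
\begin{gather}
\partial_t\tilde f_e+v_e\partial_x\tilde f_e=0,\qquad \tilde f_e(t,0)=y_e(t),\qquad a(t)=G\tilde f(t,l),\\
\dot q_e=a_e-y_e,\qquad
y_e=\begin{cases}\min\{a_e,c_e\},&q_e=0,\\ c_e,&q_e>0.\end{cases}\label{eq:queue}
\end{gather}
\end{subequations}
Identities in time are understood almost everywhere. The solution of \eqref{eq:queue} is
\begin{equation}
q_e(t)=\max\Big\{q_e(t_0)+\int_{t_0}^t(a_e-c_e),\ \sup_{t_0\le s\le t}\int_s^t(a_e-c_e)\Big\}.
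\label{eq:load}
\end{equation}
Hence \eqref{eq:model} can be solved uniquely in time steps of length $\min_e l/v_e$. By \eqref{eq:load}, a perturbation of the inflow changes the load by at most its $L^1$-norm. The \emph{queue-free model} is obtained by setting $y_e=a_e$.

The level $z$ does not appear in \eqref{eq:model}. We call a solution \emph{admissible} if $g_{in,e}\ge0$, $0\le f_e\le\mu_e$ and, as in \cite{BGK}, $q_1\equiv0$.

\begin{defi}
A \emph{layered network} consists of stages $d=1,\dots,D$ of parallel processors with given spare capacities. The first stage contains only processor $1$ and the last one only processor $m$. The vector of inflows to stage $d\geq2$ is
\[
a^{(d)}(t)=B_d\tilde f^{(d-1)}(t,l)
\]
with a real matrix $B_d$ satisfying $\|B_d\|_2\le1$. The loop is closed by the linear feedback law
\begin{equation}
g_{in,1}(t)=z+\kappa\,(f_m(t,l)-z).
\label{eq:feedback}
\end{equation}
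The \emph{linear gain} of the network is
\begin{equation}
\gamma=\max|B_D\Delta_{D-1}B_{D-1}\cdots\Delta_2B_2|\le1,
\label{eq:gain}
\end{equation}
where the $\Delta_d$ range over complex diagonal matrices with entries of modulus at most one.
\end{defi}

The serial line of \cite{BGK} is the case $B_d=1$, with $\gamma=1$. The inflow matrix $G$ of a layered network is block cyclic, so $\rho_0(G)^D\le|\kappa|\gamma$. By Silkowski's theorem, the queue-free model is exponentially stable in $L^2$ for all velocities whenever $|\kappa|\gamma<1$.

For the discretization we take $N$ cells of size $h=l/N$ and a time step $\tau$ satisfying the CFL condition $\alpha_e\coloneqq v_e\tau/h\le1$. The upwind scheme is
\begin{subequations}\label{eq:scheme}
\begin{gather}
\tilde f^{k+1}_{e,j}=(1-\alpha_e)\tilde f^k_{e,j}+\alpha_e\tilde f^k_{e,j-1}\quad(0\le j<N),\qquad
\tilde f^k_{e,-1}=y^k_e,\qquad a^k=G\tilde f^k_{N-1},\label{eq:upwind}\\
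q^{k+1}_e=q^k_e+\tau(a^k_e-y^k_e),\qquad y^k_e=\min\{c_e,\ a^k_e+q^k_e/\tau\}.\label{eq:euler}
\end{gather}
\end{subequations}
The update \eqref{eq:euler} agrees with the explicit Euler step of \cite{BGK} whenever that step does not produce a negative load.

\section{Limits of Feedback Stabilization for the Continuous System}
\label{sec:cont}

\subsection{Lyapunov Stability}
We first record the bound whose sharpness is at stake. It follows from the usual weighted energy \cite{BC}, supplemented by a term linear in the loads. Let $\Theta_d$ be the largest transit time $l/v_e$ in stage $d$ and let $\Theta=\sum_d\Theta_d$. For $0<|\kappa|<1$ put
\begin{equation}
\nu=\frac{2}{\Theta}\ln\frac1{|\kappa|},\qquad
V=V_1+V_2=\sum_e\frac{p_e}{v_e}\int_0^l\tilde f_e^2\,e^{-\nu x/v_e}\,dx+2\sum_ep_ec_eq_e,
\label{eq:lyap}
\end{equation}
where $p_e=\exp(-\nu\sum_{d'<d}\Theta_{d'})$ for $e$ in stage $d$. For $\kappa=0$, any $\nu>0$ may be used.

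\begin{lem}\label{lem:lyap}
For every layered network, all velocities and $|\kappa|<1$, there is a constant $C$ such that all solutions satisfy $V(t)\le V(0)\exp(CV(0)-\nu t)$.
\end{lem}
\begin{proof}
The choice of the weights and $\|B_d\|_2\le1$ give
\[
\dot V_1=-\nu V_1+\sum_ep_e\big(y_e^2-e^{-\nu l/v_e}\tilde f_e(t,l)^2\big)\le-\nu V_1+\sum_ep_e(y_e^2-a_e^2).
\]
Since $y_e=c_e$ whenever $\dot q_e\neq0$, we have $a_e^2-y_e^2=2c_e\dot q_e+\dot q_e^2$. Thus $\dot V\le-\nu V_1$, and
\[
V(0)\ge\nu\int_0^\infty V_1\,dt\ge\sum_ep_e(1-e^{-\nu l/v_e})\int_0^\infty y_e^2\,dt .
\]
As $y_e=c_e$ on $\{q_e>0\}$, the set of times with $q\ne0$ has measure at most a constant times $V(0)$. On this set $\dot V\le0$, and outside of it $\dot V\le-\nu V$.
\end{proof}

Our main result states that no assumption of small linear gain allows a larger range of $\kappa$.

\begin{theo}\label{theo:main}
Let $\kappa>1$ and $\varepsilon>0$. There are a layered network with $\gamma\le\varepsilon$ and a number $z_0$ such that, for $z\ge z_0$, the closed loop \eqref{eq:model}, \eqref{eq:feedback} has the following properties.
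\begin{enumerate}[label=(\roman*)]
\item For every choice of $v_1,\dots,v_m>0$ there are $\delta>0$ and an admissible solution with
\[
|q(t)|\ge\delta t\qquad\text{for all }t\ge0.
\]
\item If all velocities are equal, there are admissible solutions with $q(0)=0$ and $\|\tilde f(0,\cdot)\|_{L^2}$ arbitrarily small such that $\limsup_{t\to\infty}|q(t)|/t>0$. For these velocities, the queue-free model reaches the steady state in finite time.
\end{enumerate}
\end{theo}
The proof is given in Section \ref{sec:growth}.

\subsection{Pulse Conversion}
\label{sec:conv}
In this subsection we ignore transit times. A \emph{pulse} is a compactly supported step function of time with finitely many jumps, and $\|\cdot\|$ is its $L^2$-norm. A pulse is \emph{peaked} if its first nonzero step is positive and strictly higher than all other steps. Examples are the \emph{Haar pulses}, i.e., the positive multiples of $\one_{[s,s+w]}-\one_{[s+w,s+2w]}$.

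Let $Q_ca$ be the outflow of an initially empty queue with spare capacity $c>0$ and inflow $a$. The map $Q_c$ takes pulses to pulses, preserves their integral, and commutes with shifts and dilations of time. Moreover, $Q_{\theta c}(\theta a)=\theta Q_ca$ for $\theta>0$.

A \emph{circuit} is a finite composition of componentwise queue maps and matrices of norm at most one. For tuples of pulses we write $X\to X'$ if some circuit maps $X$ to $X'$. A queue whose spare capacity exceeds its inflow acts as the identity. By inserting such queues, we can run circuits in parallel, and we can regard a circuit with scalar input and output as a layered network whose first queue stays empty. If all velocities are equal, the circuit describes this network exactly, up to a time shift in each stage.

\begin{lem}\label{lem:conv}
Let $a$ be a peaked pulse and let $y\ne0$ be a pulse with $\int y=0$ and $\|y\|<\|a\|$.
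\begin{enumerate}[label=(\roman*)]
\item We have $a\to y(\cdot-T)$ for all sufficiently large $T$.
\item If $\int a=0$ and $y$ starts after $a$ has ended, then $a\to y$. The circuit can be chosen such that, after the end of $a$, its signals jump only where $y$ jumps.
\end{enumerate}
\end{lem}
\begin{proof}
For a tuple $X$ let $\Gamma(X)(s,t)=X(s)\cdot X(t)$, viewed as a positive semidefinite operator. If $\Gamma(X')\preceq\Gamma(X)$, then $\int X\phi\mapsto\int X'\phi$, $\phi\in L^2$, is a well-defined linear contraction. It extends to a matrix $B$ with $\|B\|_2\le1$ and $X'=BX$. Hence
\begin{equation}
\Gamma(X')\preceq\Gamma(X)\quad\Longrightarrow\quad X\to X'.
\label{eq:gram}
\end{equation}

\emph{Step 1: Normalization.} We may assume that $a$ starts at time $0$. We choose $\theta\in(0,1)$ and a pulse $y'$ such that $A=\theta a$ and $Y=(y,y')(\cdot-T)$ satisfy
\[
\|A\|^2=\|Y\|^2\eqqcolon E,\qquad \Big(\int A\Big)^2=\Big|\int Y\Big|^2\eqqcolon\sigma.
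\]
If $\int a=0$, we take $\theta=\|y\|/\|a\|$ and $y'=0$. Otherwise, we take a larger $\theta$ and a suitable rectangle $y'$. Next we choose $S$ such that $a$ vanishes after $S$ and, with $S'=S+\sigma/E$,
\begin{equation}
(S'-r)\int_r^\infty A^2\le(S-r)E\qquad\text{for every jump $r>0$ of $a$.}
\label{eq:S}
\end{equation}
Then we choose $T$ such that $Y$ vanishes before $S'$ and
\begin{equation}
(r-S)\int_0^r|Y|^2\le(r-S')E\qquad\text{for every jump $r$ of $Y$ except the last.}
\label{eq:T}
\end{equation}
The finitely many integrals involved are smaller than $E$. So \eqref{eq:S} holds for large $S$, and then \eqref{eq:T} holds for all large $T$. In case (ii), both hold with $S=S'$ equal to the end of $a$ and $T=0$.

Let $0=r_0<\dots<r_J$ consist of $S$, $S'$ and the jumps of $a$ and $Y$. We call $I_i=[r_{i-1},r_i]$ a slot and denote its length by $\ell_i$. Put
\[
\one=\one_{[0,r_J]},\qquad\chi_i=\one_{I_i}/\ell_i,\qquad d_i=\chi_i-\chi_{i+1}.
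\]
Let $\mathcal H$ be the span of the $\chi_i$ if $\sigma>0$, and its subspace of functions with integral zero if $\sigma=0$.

\emph{Step 2: A monotone transport.} Write $(u\odot v)(s,t)=u(s)v(t)+v(s)u(t)$. If $X$ has the value $X_i$ on $I_i$, polarization gives
\begin{equation}
2\Gamma(X)=\sum_in_i^X\,\one\odot\chi_i-\sum_{i<j}m^X_{ij}\,\chi_i\odot\chi_j,\qquad
n_i^X=\ell_i|X_i|^2,\quad m^X_{ij}=\ell_i\ell_j|X_i-X_j|^2.
\label{eq:polar}
\end{equation}
We claim that the masses $n^A$ and $m^A$ can be transported onto $n^Y$ and $m^Y$ without decreasing any index. For $n$ this is clear, since both totals are $E$ and $A$ precedes $Y$. For $m$ we use that the pairs of slots between two partition points $r<r'$ carry the mass
\begin{equation}
(r'-r)\int_r^{r'}|X|^2-\Big|\int_r^{r'}X\Big|^2,
\label{eq:mass}
\end{equation}
and we split the masses into two parts.

First, consider the $m^A$-mass of the pairs within $[0,S']$, which is $S'E-\sigma=SE$. We send it to the $m^Y$-mass of the pairs whose first slot lies in $[0,S]$. The second slot of the latter mass lies beyond $S'$, so the second index increases automatically. For a partition point $r\le S$, the target mass with first slot in $[r,S]$ is $(S-r)E$. By \eqref{eq:mass} and \eqref{eq:S}, the source mass with first slot beyond $r$ is at most $(S-r)E$. Matching the masses in the order of the first index therefore does not decrease that index.

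The remaining $m^A$-mass has its first slot in $[0,S]$, and the remaining $m^Y$-mass lies on pairs within $[S,r_J]$. Now the first index increases automatically. For a partition point $r\ge S'$, the source mass with second slot in $[S',r]$ is $(r-S')E$. By \eqref{eq:mass} and \eqref{eq:T}, the target mass with second slot before $r$ is at most $(r-S')E$, with equality for $r=r_J$. Matching in the order of the second index proves the claim.

We carry out the transport in steps that raise one index by one, in each pair raising the second index first. Moving $n$-mass from $i$ to $i+1$ adds a positive multiple of $-\one\odot d_i$ to \eqref{eq:polar}. Moving $m$-mass from $\{i,j\}$ to $\{i+1,j\}$, where $j\notin\{i,i+1\}$, adds a positive multiple of $\chi_j\odot d_i$. Consequently,
\begin{equation}
\Gamma(Y)-\Gamma(A)=-\sum_k\omega_k\odot d_{i_k},
\label{eq:cone}
\end{equation}
where the sum is finite and the maximum of $\omega_k$ over the slots is nonnegative and attained on both $I_{i_k}$ and $I_{i_k+1}$. If $\sigma=0$, we project \eqref{eq:cone} orthogonally onto $\mathcal H$ in both variables. This only subtracts a constant from each $\omega_k$. After dropping zero terms, the maxima are then positive. In both cases $\omega_k\in\mathcal H$.

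\emph{Step 3: Realization by queues.} For $\delta>0$ let $b_k'=\omega_k/\delta$ if $\sigma=0$ and $b_k'=\omega_k/\delta+\one$ if $\sigma>0$. Put $b_k=b_k'+\delta d_{i_k}$. A queue with spare capacity $\max b_k'>0$ and inflow $b_k$ collects the load $\delta$ during $I_{i_k}$ and releases it during $I_{i_k+1}$. Its outflow is exactly $b_k'$. For the tuples $b=(b_k)$ and $b'=(b_k')$, identity \eqref{eq:cone} yields
\begin{equation}
\Gamma(b')-\Gamma(b)=\Gamma(Y)-\Gamma(A)+O(\delta).
\label{eq:move}
\end{equation}

\emph{Step 4: A catalyst.} Since $a$ is peaked, we can take $c$ slightly below its maximum so that the queue in $Q_ca$ fills on $I_1$, empties within $I_2$ and stays empty. The pulse $Q_ca-a$ is then a negative constant on $I_1$, a positive constant on an initial part of $I_2$, and zero elsewhere. Its integral vanishes. A second queue of suitable capacity spreads the positive part evenly over $[r_1,r_j]$. Thus circuits produce from $a$ nonzero multiples of
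\[
\frac{\one_{[r_1,r_j]}}{r_j-r_1}-\chi_1,\qquad j=2,\dots,J.
\]
Together with $a$, these functions span $\mathcal H$. Splitting $a$ into $\theta a$ and several small multiples of $a$, we obtain $a\to(A,Z)$ with a tuple $Z$ spanning $\mathcal H$. Fix $\varrho>0$ with $\Gamma(Z)\succeq2\varrho\,\mathrm{Id}$ on $\mathcal H$.

\emph{Step 5: Conversion.} We now argue as in \cite{BY}. Fix $\delta$ such that the error in \eqref{eq:move} has norm at most $\varrho$, and then an integer $n$ with $\Gamma(b)/n\preceq\varrho\,\mathrm{Id}$. For $0\le k\le n$ we have
\[
\Gamma_k\coloneqq\Gamma(A,Z)+\frac kn\big(\Gamma(b')-\Gamma(b)\big)\succeq\Big(1-\frac kn\Big)\Gamma(A)+\frac kn\Gamma(Y)+\varrho\,\mathrm{Id}.
\]
Hence $\Gamma_k=\Gamma(b/\sqrt n,Z_k)$ for some tuple $Z_k$ in $\mathcal H$. By \eqref{eq:gram}, any tuple with Gram operator $\Gamma_k$ can be mapped to $(b/\sqrt n,Z_k)$. By Step 3, it can then be mapped to $(b'/\sqrt n,Z_k)$, whose Gram operator is $\Gamma_{k+1}$. After $n$ steps we reach $\Gamma_n\succeq\Gamma(y(\cdot-T))$, and \eqref{eq:gram} completes the conversion.

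In case (ii), the slot $I_2$ lies before the end of $a$, and all jumps outside $I_2$ occur at partition points. This proves the last assertion.
\end{proof}

The conversion remains possible when the linear gain is required to be small.

\begin{theo}\label{theo:conv}
Let $a$ be a peaked pulse, let $y\neq0$ be a pulse with $\int y=0$ and $\|y\|<\|a\|$, and let $\varepsilon>0$. For every sufficiently large $T$, there is a circuit with linear gain at most $\varepsilon$ that maps $a$ to $y(\cdot-T)$.
\end{theo}
\begin{proof}
Let $\|a\|=1$ and $\theta\in(0,1)$. Take Haar pulses $\phi_1,\phi_2,\phi_3$ of norm one, with disjoint supports in this order and strictly decreasing heights. We split $a$ into three copies of $a/\sqrt3$. If the $\phi_i$ are late enough, Lemma \ref{lem:conv} converts the copies into $\theta\phi_i/\sqrt3$. Next we apply the isometry
\[
\mathbb R^3\to\mathbb R^6,\qquad x\mapsto\big(\tfrac12(x_i\pm x_j)\big)_{i<j}.
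\]
The six resulting pulses are peaked and have norm $\theta/\sqrt6$. We convert each of them into $\theta^2\psi/\sqrt6$, where $\psi$ is a common late Haar pulse of norm one. Adding the results with weights $1/\sqrt6$ gives $\theta^2\psi$.

Each of the nine subcircuits contributes a scalar of modulus at most one to \eqref{eq:gain}. So the linear gain of this block is at most
\[
\gamma_0=\max_{x\in\mathbb C^3,\ |x_i|\le1}\ \frac1{\sqrt{72}}\sum_{i<j}\big(|x_i+x_j|+|x_i-x_j|\big).
\]
The squares of the six terms sum to $4\sum_i|x_i|^2\le12$, so $\gamma_0\le1$ by the Cauchy--Schwarz inequality. Equality would require $|x_i|=1$ and $|x_i+x_j|=|x_i-x_j|$ for all $i<j$, i.e., three mutually orthogonal unit vectors in the plane. Hence $\gamma_0<1$, independently of $\theta$.

We choose $k$ with $\gamma_0^k\le\varepsilon$ and then $\theta$ with $\theta^{2k}>\|y\|$. We connect $k$ blocks in series and apply Lemma \ref{lem:conv} once more.
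\end{proof}

No circuit increases the norm of a pulse, by the identity $a^2-y^2=2c\dot q+\dot q^2$. The condition on $\|y\|$ is therefore optimal up to equality. A first consequence concerns the rate $\nu$ in \eqref{eq:lyap}.

\begin{cor}\label{cor:rate}
Let $0<\kappa<1$ and $\varepsilon>0$. There is a layered network with $\gamma\le\varepsilon$ which, for equal velocities and large $z$, has admissible solutions with $q(0)=0$ and arbitrarily small initial $L^2$-norm such that
\[
\limsup_{t\to\infty}e^{(1+\varepsilon)\nu t}\|\tilde f(t,\cdot)\|_{L^2}^2=\infty
\]
and $q(t)\ne0$ at arbitrarily late times.
\end{cor}
\begin{proof}
Let $\psi$ be a Haar pulse on $[0,1]$ and $\lambda=\kappa^{2+\varepsilon}$. Theorem \ref{theo:conv} provides a circuit with linear gain at most $\varepsilon$ that maps $\psi$ to $\kappa^{-1}\psi((\cdot-T)/\lambda)$. We start with the pulse $\psi(\cdot/w)$ inside the first processor. For small $w$, consecutive passages through the network do not overlap at any queue. The pulse therefore returns as a copy of $\psi(\cdot/(\lambda^nw))$ at time $n\Theta+O(1)$. Its squared norm is proportional to $w\lambda^n=w\,e^{-(1+\varepsilon/2)\nu n\Theta}$. In each passage some queue is nonempty, since otherwise the output of the circuit would be a multiple of its input. All signals are bounded, so the solution is admissible for large $z$.
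\end{proof}

The mixed feedback of \cite{BGK} switches to the linear law once the queues have vanished. Corollary \ref{cor:rate} shows that, in layered networks, a dissipative linear law need not keep them empty.

\subsection{Unbounded Queue Growth}
\label{sec:growth}
For $\kappa>1$ the same construction widens the pulse in each passage. With unequal velocities, however, errors arise at every jump and could circulate in the loop. To remove them we install two queues, called gates, at least one of which is nonempty at any time. A nonempty queue has constant outflow and thus interrupts the loop.

\paragraph{The network.}
Fix $0<\eta\le1/100$ such that $H^2+2\eta<\kappa$, where
\[
H=1+4\eta,\qquad\beta=\frac{1+\eta}2,\qquad R=\frac{H-\beta}\eta .
\]
By Theorem \ref{theo:conv}, there is a circuit $\mathcal A_1$ with linear gain at most $\varepsilon$ that maps $\one_{[0,1]}$ to a Haar pulse $\psi$ with $\kappa\|\psi\|^2>H^2+2\eta$. Choose $L\ge1$ such that all its signals and loads vanish outside $[0,L]$. Since queues preserve integrals and $\int\psi=0$, the product of the matrices of $\mathcal A_1$ is zero.

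Next we take $c>0$ small, depending only on $\eta$ and $\mathcal A_1$. In particular, we require that $c$ is less than $\eta/2$ and less than all spare capacities of $\mathcal A_1$, and that $T\coloneqq\beta/c\ge R+2L$. With $P=L+T$ we define
\begin{equation}
g=c\,\one_{[L,P]}-H\,\one_{[P,P+1]}+\eta\,\one_{[P+1,P+1+R]}.
\label{eq:g}
\end{equation}
The three steps of $g$ will hold, empty and refill a gate. We have $\int g=0$ and $\|g\|^2\le H^2+2\eta$. Lemma \ref{lem:conv}(ii) therefore gives a circuit $\mathcal A_2$ that maps $\psi$ to $g/\sqrt\kappa$. The \emph{amplifier} consists of $\mathcal A_1$, $\mathcal A_2$ and a multiplication by $\sqrt\kappa$. It maps $\one_{[0,1]}$ to $g$, and the finite set $\Sigma$ of all jumps of its signals satisfies
\begin{equation}
\{0,1\}\subset\Sigma\subset[0,L]\cup\{P,P+1,P+1+R\}.
\label{eq:sigma}
\end{equation}

The amplifier will be operated around the constant input $-c$. Without queues, this input produces a constant $o_e$ with $|o_e|\le c$ at each processor of $\mathcal A_1$, and zero at its output. We replace the spare capacities $c_e$ of $\mathcal A_1$ by $c_e+o_e>0$. The signals minus these constants then obey the original equations, so the modified amplifier maps $-c+\one_{[0,1]}$ to $g$.

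A \emph{half} of the network is the chain
\[
\text{entrance}\ \longrightarrow\ \text{gate}\ \xrightarrow{\ -1\ }\ \text{limiter}\ \longrightarrow\ \text{amplifier}.
\]
The first three units are single processors with their queues. The gate has spare capacity $c$ and the limiter has spare capacity $1-c$. We connect two identical halves in a ring and number them modulo $2$. Dividing all signals, loads and spare capacities of half $0$ by $\sqrt\kappa$ merges the two factors $\sqrt\kappa$ into one factor $\kappa$ in front of half $1$. The ring is thus a layered network with feedback \eqref{eq:feedback} and $\gamma\le\varepsilon$. We work with its symmetric form.

The outflow of a queue lies between $\min\{a_e,c_e\}$ and $c_e$. Hence a gate releases at most $c$, and the outflow of a limiter lies in $[-c,1-c]$. Proceeding stage by stage from each limiter to the next one, we obtain bounds for all signals. They hold for all times if they hold initially, and they do not depend on the velocities. We choose the spare capacity of the entrances above the bound for their inflow, so that their queues stay empty. Let $z_0$ be the largest of the bounds. Then all solutions constructed below are admissible for $z\ge z_0$.

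\paragraph{The effect of transit times.}
We represent initial fluxes by past values of $y_e$. For part (i) of Theorem \ref{theo:main} we use only the following property of the processors: there are a constant $M$ and probability measures $\pi_{e,t}$ on $(-\infty,t]$ with
\begin{equation}
\tilde f_e(t,l)=\int y_e\,d\pi_{e,t},\qquad\pi_{e,t}\big((-\infty,t-r]\big)\le Me^{-r/M}\quad(r\ge0).
\label{eq:average}
\end{equation}
For \eqref{eq:model}, $\pi_{e,t}$ is the point mass at $t-l/v_e$. The general form is needed in Section \ref{sec:num}. Averaging preserves the bounds above.

Given $t_*$ and $w>0$, we say that a signal $b$ \emph{follows} a function $\bar b$ at $(t_*,w)$ with constant $K$ if
\begin{equation}
\Big|b(t)-\bar b\Big(\frac{t-t_*}w\Big)\Big|\le K\exp\Big(-\frac{\dist(t,\,t_*+w\Sigma)}K\Big)\qquad\text{for }t\ge t_*.
\label{eq:follow}
\end{equation}
The $L^1$-norm of the difference is then at most $2K^2|\Sigma|$, whatever $w$ is.

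\begin{lem}\label{lem:delay}
Suppose that the queues of an amplifier are empty at time $t_*$ and that the outflow of the preceding limiter follows $-c+\one_{[0,1]}$ at $(t_*,w)$ with constant $K_0$. Then the inflow to the next gate follows $g$ at $(t_*,w)$ with a constant $K$, and the queues of the amplifier are empty from $t_*+(P+1+R)w+K$ on. Here $K$ depends only on $K_0$, $M$ and the network.
\end{lem}
\begin{proof}
We subtract the constants $o_e$ and show, stage by stage, that each signal follows the corresponding signal of the circuit, which we call nominal. This property is preserved by linear combinations.

Consider a processor, and let $r=\dist(t,t_*+w\Sigma)$. On $[t-r/2,t]$ the nominal signal is constant and the distance to $t_*+w\Sigma$ is at least $r/2$. Earlier values are bounded and have total weight at most $Me^{-r/(2M)}$ in \eqref{eq:average}. This gives \eqref{eq:follow} with a larger constant.

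Consider a queue with inflow $a$, outflow $y$ and spare capacity $c'$. By \eqref{eq:load}, its load differs from the nominal load by $O(1)$, uniformly in $w$. As the signals are bounded, it suffices to verify \eqref{eq:follow} beyond a fixed distance from $t_*+w\Sigma$. On each complementary interval the nominal inflow $\bar a$ and the nominal outflow $\bar y$ are constant, and there are three cases.
\begin{enumerate}
\item If $\bar a\ge c'$, then $\bar y=c'$, and $\min\{a,c'\}\le y\le c'$ implies $|y-\bar y|\le|a-\bar a|$.
\item If $\bar a<c'=\bar y$, the nominal load is at least $c'-\bar a$ times the distance to the right endpoint. Away from the endpoints the actual load is positive, so $y=\bar y$.
\item If $\bar y=\bar a<c'$, the actual load is $O(1)$, and $a\le(\bar a+c')/2$ away from the endpoints. There the queue empties within a bounded time and stays empty, so that $y=a$.
\end{enumerate}
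The unbounded interval belongs to the third case, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(i)]
Step 2 below provides a constant $K_0$ that depends only on $M$, $z_0$ and $\eta$. Let $K$ be the corresponding constant of Lemma \ref{lem:delay}. Starting from a large $w_0$, we construct times $t_n$ and widths $w_n\ge w_0$ such that the following statements hold for $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item At time $t_n$, all queues of half $n$ are empty.
\item If the outflow of gate $n-1$ is held at $c$ from $t_n$ on, then the inflow to gate $n$ follows $g$ at $(t_{n-1},w_{n-1})$ with constant $K$. Moreover, the other queues of half $n-1$ are then empty from $t_n+(R+2)w_{n-1}$ on.
\item Put $s_n=t_{n-1}+(P+1)w_{n-1}$. Write $H(s_n-t_n)=(1+x_n)w_{n-1}$, and write the load of gate $n-1$ at time $t_n$ as $\xi_nw_{n-1}$. Then
\[
|x_n-2\eta|\le\eta,\qquad|\xi_n-2\eta|\le\tfrac34\eta.
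\]
\end{enumerate}

For $n=1$ we put $t_0=0$ and choose $t_1$ with $|x_1-2\eta|\le\eta$. Up to time $t_1$, we drive amplifier $0$ and the following entrance by the limiter outflow $-c+\one_{[0,w_0]}$, starting from empty queues. We give gate $0$ the past outflow $c$ and the load $2\eta w_0$. All remaining fluxes and loads are at the steady state. This is our initial state, at the initial time $t_1$. Statement (b) holds by Lemma \ref{lem:delay}.

Now assume (a)--(c) and write $w=w_{n-1}$. The symbol $O(1)$ denotes quantities bounded independently of $n$ and $w$. The symbol $\mathcal E$ denotes quantities bounded by $C_1cw+O(1)$, where $C_1$ depends only on $\eta$ and $L$. We choose $c$ small, independently of $M$, and then $w_0$ large, so that the finitely many terms $\mathcal E$ below are at most $\eta w/10$ in modulus. We hold the outflow of gate $n-1$, which is also gate $n+1$, at $c$ from $t_n$ on. This is justified in Step 4.

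\emph{Step 1: Gate $n$.} By (c), the time $t_n$ lies in the negative step of the incoming copy of $g$, at least $\eta w/2$ after its beginning. This step ends at $s_n$. By (b) and \eqref{eq:sigma}, there is $K_1=O(1)$ such that the inflow is at most $-1-3\eta$ on $[t_n,s_n-K_1]$ and at least $\eta/2>c$ on $[s_n+K_1,s_n+Rw-K_1]$. On the first interval the gate stays empty and passes its inflow on. On the second interval its load increases. We hold its outflow at $c$ from $s_n+K_1$ on as well. For $t\ge s_n+Rw-K_1$ its load is then
\begin{equation}
(H-\beta)w-c(t-s_n)+O(1).
\label{eq:refill}
\end{equation}

\emph{Step 2: Limiter $n$.} The inflow to the limiter is minus the average \eqref{eq:average} of the outflow of the gate, and this outflow never exceeds $c$. Hence the inflow is at least $1$ on $[t_n+K',s_n-K_1]$, where $K'$ depends only on $M$ and $\eta$. As in the proof of Lemma \ref{lem:delay}, the inflow differs from $H\one_{[t_n,s_n]}-c\one_{[s_n,\infty)}$ by $O(1)$ in $L^1(t_n,\infty)$. Up to $O(1)$, the load therefore grows at rate $H-1+c$ until $s_n$ and then decreases at rate $1$. So the outflow equals $1-c$ from $t_n+K'$ until the limiter empties at a time $t_n+w_n$, where
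\begin{equation}
w_n=(H+c)(s_n-t_n)+O(1)=(1+x_n)w+\mathcal E.
\label{eq:width}
\end{equation}
In particular, $(1+\eta/2)w\le w_n\le2w$ and $t_n+w_n\ge s_n+2\eta w$.

For $t\ge s_n+K_1$ the inflow differs from $-c$ by at most $(z_0+1)Me^{-(t-s_n-K_1)/M}$. Thus the limiter stays empty after $t_n+w_n$, and its outflow then differs from $-c$ by at most $(z_0+1)Me^{-(t-t_n-w_n)/M}$. Altogether, the outflow follows $-c+\one_{[0,1]}$ at $(t_n,w_n)$ with a constant $K_0$ depending only on $M$, $z_0$ and $\eta$. Since $K_0$ does not depend on $K$, the errors do not accumulate.

\emph{Step 3: Gate $n+1$.} By (a) and Lemma \ref{lem:delay}, the inflow to gate $n+1$ follows $g$ at $(t_n,w_n)$ with constant $K$. By \eqref{eq:g}, its load is $\xi_nw+\mathcal E\ge\eta w$ throughout $[t_n,t_n+Pw_n]$. Afterwards the load decreases at rate $H+c$, up to $O(1)$. It first vanishes at a time
\begin{equation}
t_{n+1}=t_n+Pw_n+\xi_nw/H+\mathcal E.
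\label{eq:next}
\end{equation}

\emph{Step 4: Closing the induction.} From \eqref{eq:refill}--\eqref{eq:next}, together with $cP=\beta+cL$ and $H-2\beta=3\eta$, we obtain
\[
x_{n+1}=4\eta-\frac{\xi_n}{1+x_n}+\frac{\mathcal E}w,\qquad
\xi_{n+1}=\frac{3\eta-\beta x_n}{1+x_n}+\frac{\mathcal E}w .
\]
Since $\eta\le1/100$, this gives
\[
|x_{n+1}-2\eta|\le\tfrac34\eta+9\eta^2+\tfrac1{10}\eta\le\eta,\qquad
|\xi_{n+1}-2\eta|\le\tfrac12\eta+9\eta^2+\tfrac1{10}\eta\le\tfrac34\eta,
\]
which is (c) for $n+1$. In particular, \eqref{eq:refill} is at least $\eta w$ up to time $t_{n+1}$. So both gates are nonempty while their outflow is held at $c$ before $t_{n+1}$, and the evolution described above is the actual solution up to that time. Statement (a) for $n+1$ follows from (b), since $t_{n+1}-t_n\ge Tw\ge(R+2)w$. Statement (b) for $n+1$ follows from Step 2 and Lemma \ref{lem:delay}, since $t_{n+1}\ge t_n+Pw_n$ and $w_n\ge K$.

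Finally, gate $n+1$ holds at least $\eta w_{n-1}$ on $[t_n,t_n+Pw_n]$, and gate $n$ does so on $[t_n+Pw_n,t_{n+1}]$. The widths grow geometrically, so $t_{n+1}-t_1\le(P+1)\sum_{k\le n}w_k\le Cw_{n-1}$. This proves $|q(t)|\ge\delta(t-t_1)$ for some $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(ii)]
The product of the matrices of $\mathcal A_1$ is zero. Hence $G$ is nilpotent, which proves the statement on the queue-free model.

With equal velocities, each half acts like its circuit, up to time shifts. We start from the steady state, except that entrance $1$ holds the pulse $g_0=g(\cdot/w_0)$, where $w_0$ is now small. The initial norm is $O(\sqrt{w_0})$. We claim that the gates alternately receive pulses $g_0,g_1,\dots$, where $g_n$ arrives at gate $n+1$ and is a shifted copy of $g(\cdot/w_n)$, and that
\[
(1+\eta)w_n\le w_{n+1}\le2w_n .
\]
We also claim that $g_{n+1}$ is generated by a rectangle that starts during the negative step of $g_n$, up to transit times. Because $T\ge R+2L$, this timing ensures that successive pulses do not overlap in any gate or amplifier.

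Assume that $g_0,\dots,g_n$ are as claimed, and let $b_n$ be the load of gate $n+1$ when the negative step of $g_n$ arrives. The first step of $g_n$ leaves the load unchanged, so $b_0=b_1=0$. For $n\ge2$, the gate was empty at the end of the negative step of $g_{n-2}$ and then received the amount $(H-\beta)w_{n-2}$. From that moment to the beginning of $g_n$, at least the time $(P-1)w_{n-1}\ge Tw_{n-1}$ elapses. Therefore
\[
b_n\le\max\{0,\ (H-\beta)w_{n-2}-\beta w_{n-1}\}\le3\eta w_n.
\]
The gate thus empties during the negative step and releases $-H$ for the time $w_n-b_n/(H+c)$. It is then refilled and releases $c$ for a time of at least $2Lw_n$. The limiter turns this into a rectangle of height $1$ above the level $-c$, with width
\[
w_{n+1}=(H+c)w_n-b_n\in[(1+\eta)w_n,\ 2w_n].
\]
The level $-c$ persists for the time $Lw_{n+1}$ that $\mathcal A_1$ needs, so the amplifier emits $g_{n+1}$. At all other times the input to $\mathcal A_1$ is $0$ or $-c$. Both values leave its queues empty and give the output zero. This proves the claims.

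The last step of $g_n$ builds up the load $(\eta-c)Rw_n$ by a time of order $w_n+n$. Since $w_n$ grows geometrically, the assertion follows.
\end{proof}

\begin{rem}
The instability in (ii) is caused by the storage of material. Suppose that excess inflow is discarded instead, i.e., $y_e=\min\{a_e,c_e\}$. Each processor then multiplies its inflow by a number in $[0,1]$. For equal velocities, \eqref{eq:gain} gives $|a_1(t+\Theta)|\le|\kappa|\gamma\,|a_1(t)|$, so all solutions decay exponentially for $|\kappa|<1/\varepsilon$.
\end{rem}

\section{Limits of Feedback Stabilization for the Discretized Model}
\label{sec:num}
For $\alpha_e<1$ the upwind scheme is diffusive and smears out pulses. This does not restore stability on any mesh.

\begin{theo}\label{theo:discr}
Consider the network of Theorem \ref{theo:main} with $z\ge z_0$. For all velocities and every mesh satisfying the CFL condition, the scheme \eqref{eq:scheme} with gain $\kappa$ has an admissible solution with $|q^k|\ge\delta k\tau$ for some $\delta>0$ and all $k\geq0$. The queue-free scheme is exponentially stable for all gains of modulus below $1/\varepsilon$.
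\end{theo}
\begin{proof}
We feed the continuous queue \eqref{eq:queue} with the constant inflow $a_e^k$ on $[k\tau,(k+1)\tau)$. By \eqref{eq:load}, its loads at the grid times satisfy
\[
q_e^{k+1}=\max\{0,\ q^k_e+\tau(a_e^k-c_e)\}.
\]
This is \eqref{eq:euler}, with $y_e^k$ equal to the mean of the continuous outflow over the time step. For a bounded past, \eqref{eq:upwind} is solved by
\[
\tilde f^k_{e,j}=\sum_{r\ge j+1}\binom{r-1}{j}\alpha_e^{\,j+1}(1-\alpha_e)^{r-j-1}\,y_e^{k-r}.
\]
The weights form a probability distribution with an exponential tail. Taking $j=N-1$, we see that the scheme is a network of continuous queues whose processors satisfy \eqref{eq:average}, with $M$ depending on the mesh. The proof of Theorem \ref{theo:main}(i) uses nothing else about the processors, and the network does not depend on $M$. In that proof, $t_1$ ranges over an interval of length $2\eta w_0/H$, so it can be chosen as a grid time. This gives the first assertion.

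In the queue-free scheme, a mode $\zeta^k$ with $|\zeta|\ge1$ is multiplied in processor $e$ by $\big(\alpha_e/(\zeta-1+\alpha_e)\big)^N$, which has modulus at most one. By \eqref{eq:gain}, no such mode exists for gains of modulus below $1/\varepsilon$.
\end{proof}

\section{Conclusion}
For layered production networks with signed couplings, the Lyapunov condition $|\kappa|<1$ and the associated decay rate are optimal, even among networks with arbitrarily small linear gain. For every gain above one, there is such a network whose queues can grow linearly at a heavily loaded steady state, for all velocities and on all meshes satisfying the CFL condition. The reason is that queues can carry almost the full energy of a pulse through a network that nearly blocks all signals below capacity. An improvement of the gain bound must therefore use further information, such as the signs of the couplings, the load or the number of processors. We have not tried to minimize this number, and its dependence on $\kappa$ and $\varepsilon$ remains open.

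\end{document}
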